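\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sspan}{span}

\begin{document}
\title[Dykstra linear convergence: the exact class of sets]{The sets for which the distributed Dykstra's algorithm converges linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}
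\subjclass[2020]{68W15, 90C25, 65K05, 52A20}
\keywords{Distributed optimization, Dykstra's algorithm, linear convergence, tangent cone}

\begin{abstract}
For convex sets whose tangent cones at the solution are polyhedral and approximate them to second order, we prove that the distributed Dykstra's algorithm converges linearly whenever a dual minimizer exists. No constraint qualification or strict complementarity is needed. This class is the largest possible: for any other set, a single hyperplane through its relative interior can make the linear decrease of the dual value fail.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,|V|\}$, with $|V|\geq2$. Vertex $i$ holds a closed convex set $C_i\subset\R^m$ and a point $\bar x_i\in\R^m$, and $\cap_{i\in V}C_i\neq\emptyset$. By exchanging data along edges, the vertices are to solve
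\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\sum_{i\in V}\Big[\delta_{C_i}(x)+\tfrac12\|x-\bar x_i\|^2\Big],
\end{equation}
where $\delta_C$ is the indicator function of $C$. The solution $x^*$ is the projection of the mean $\bar x$ of the $\bar x_i$ onto $\cap_{i\in V}C_i$.

\subsection{Background on the distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk83,BD86} finds $x^*$ by projecting onto one set at a time. It is block coordinate minimization on a dual problem \cite{Han88,GM89}. Pang \cite{Pan19} added a dual block for each edge and obtained a decentralized, asynchronous method that converges on time-varying graphs. We recall this method in Section \ref{sec:prelim}. The classical algorithm corresponds to one particular choice of its blocks.

\subsection{Known results on linear convergence}

Linear convergence for polyhedral sets is well understood \cite{IDP90,LT93,DH94,Pan17}. For other sets, Pang \cite[Theorem 3.1]{Pan18} proved an asymptotic linear rate for the distributed algorithm. He assumes that a dual minimizer exists, that the sets satisfy two smoothness conditions, and that their normal cones are linearly regular. He also assumes an \emph{intersection property}: all nearly optimal multipliers are bounded above and away from zero, and the hyperplanes that they define are uniformly linearly regular. This property is stronger than the usual constraint qualification
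\begin{equation}\label{eq:CQ}
\cap_{i\in V}\ri C_i\neq\emptyset,
\end{equation}
and he leaves its further study open.

Necoara and Fercoq \cite{NF22} claimed that Slater's condition gives a linear rate for the randomized Dykstra's algorithm on arbitrary convex sets, but later withdrew the claim in view of a counterexample \cite{NF25}. The closest positive result is that of Wang and Pong \cite{WP24}. They prove that the classical algorithm converges linearly if the sets are $C^{1,1}$-cone reducible, \eqref{eq:CQ} holds, and there is strict complementarity:
\begin{equation}\label{eq:SC}
\bar x-x^*\in\ri N_{\cap_{i\in V}C_i}(x^*).
\end{equation}
They also give examples in which a hypothesis fails and so does the conclusion. Recently, Park \cite{Par26} found a variational formula for the contraction factor of the classical algorithm, and related uniform contraction to quadratic growth of the dual function. The question we address is which sets share the linear convergence enjoyed by polyhedra.

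\subsection{Contributions of this paper}

We say that a closed convex set $C$ has \emph{second order contact} at $x\in C$, with constant $\gamma>0$, if
\begin{equation}\label{eq:contact}
d(x+h,C)\leq\gamma\|h\|^2\quad\text{for all }h\in T_C(x).
\end{equation}
If in addition the tangent cone $T_C(x)$ is polyhedral, we call $C$ \emph{nearly polyhedral} at $x$. Polyhedra and ellipsoids are nearly polyhedral at every point. So is any set given by a finite, strictly feasible system of convex $C^{1,1}$ inequalities. We prove the following.

\begin{enumerate}
\item When the steps consist of projections and averagings, the intersection property can be deleted from Pang's theorem, and no constraint qualification has to replace it. The rate is explicit, holds from the first round for every starting point, and allows time-varying graphs (Theorem \ref{thm:main}(A)).
\item For nearly polyhedral sets, convergence is linear if and only if a dual minimizer exists (Theorem \ref{thm:main}(B)). Neither \eqref{eq:CQ} nor \eqref{eq:SC} is required.
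\item No other set can be added to this class. Every set that is not nearly polyhedral can be paired with one hyperplane so that \eqref{eq:CQ} holds and the classical algorithm, from its usual start, does not converge linearly (Theorem \ref{thm:converse}(1)).
\item Under \eqref{eq:CQ} and \eqref{eq:SC}, cone reducibility can be weakened to second order contact. For a rate that is uniform over starting points, it can be weakened no further (Theorems \ref{thm:main}(C) and \ref{thm:converse}(2)).
\end{enumerate}
Section \ref{sec:graph} shows that our basic estimate has the right order in the curvature and in the spectral gap on every graph of bounded degree.

\subsection{Notation}

A bold letter denotes an element $\bx=(x_i)_{i\in V}$ of $[\R^m]^{|V|}$. Norms are Euclidean. For a closed convex set $C$, we write $P_C$, $d(\cdot,C)$, $\delta_C^*$, $\ri C$, $T_C$ and $N_C$ for its projection, distance function, support function, relative interior, tangent cone and normal cone. The relation $z\in N_C(x)$ includes the requirement $x\in C$.

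\section{Preliminaries}\label{sec:prelim}

This section describes the algorithm and the conditions on the sets. We translate the problem so that $x^*=0$. Following \cite{Pan18}, let
\[
M_1:=\prod_{i\in V}N_{C_i}(0),\qquad M_2:=\Big\{\bz:\sum_{i\in V}z_i=|V|\bar x\Big\},\qquad M:=M_1\cap M_2.
\]
Thus $M$ is the set of optimal multipliers, and it may be empty. A \emph{state} is a pair $(\bx,\bz)$ with $\bx+\bz\in M_2$ for which the dual value
\begin{equation}\label{eq:F}
F(\bx,\bz):=\tfrac12\|\bx\|^2+\sum_{i\in V}\delta^*_{C_i}(z_i)
\end{equation}
is finite. Since $0\in C_i$, the function $\delta_{C_i}^*$ is nonnegative and vanishes exactly on $N_{C_i}(0)$. Hence $F\geq\frac12\|\bx\|^2$, and a state has $F=0$ if and only if $\bx=0$ and $\bz\in M$.

A \emph{block} is a nonempty set $S\subset V\cup E$. Let
\[
D_S:=\{\bx:x_i=x_j\text{ for all }(i,j)\in S\cap E\},
\]
and let $D:=D_E$ be the diagonal. A \emph{step on $S$} replaces a state $(\bx,\bz)$ by a minimizer of $F(\bx',\bz')$ subject to
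\begin{equation}\label{eq:step}
z_i'=z_i\text{ for all }i\in V\setminus S,\qquad(\bx'+\bz')-(\bx+\bz)\in D_S^\perp.
\end{equation}
This is the step of \cite[Algorithm 2.4]{Pan18} with the edge variables eliminated: the variables of the edges in $S$ enter only through their sum, which ranges over $D_S^\perp$.

\begin{prop}\label{prop:step}
(One step) A pair $(\bx^+,\bz^+)$ satisfying \eqref{eq:step} is a minimizer if and only if $\bx^+\in D_S$ and $z_i^+\in N_{C_i}(x_i^+)$ for all $i\in S\cap V$. In that case
\begin{equation}\label{eq:decrease}
F(\bx,\bz)-F(\bx^+,\bz^+)\geq\tfrac12\|\bx-\bx^+\|^2.
\end{equation}
\end{prop}

\begin{proof}
At a minimizer, perturbing $\bx^+$ along $D_S^\perp$ gives $\bx^+\in D_S$. For $i\in S\cap V$, perturbing $(x_i^+,z_i^+)$ by $(-h,h)$ gives $x_i^+\in\partial\delta^*_{C_i}(z_i^+)$, that is, $z_i^+\in N_{C_i}(x_i^+)$. Conversely, under these conditions every $(\bx',\bz')$ satisfying \eqref{eq:step} has
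\[
F(\bx',\bz')-F(\bx^+,\bz^+)\geq\tfrac12\|\bx'-\bx^+\|^2+\langle\bx^+,(\bx'+\bz')-(\bx^++\bz^+)\rangle,
\]
and the inner product is zero.
\end{proof}

Call $S$ \emph{simple} if each connected component $U$ of the graph $(V,S\cap E)$ contains at most one vertex of $S$. Single vertices, single edges, $V$ and $E$ are all simple. By Proposition \ref{prop:step}, a step on a simple block exists and is unique. If $U$ contains no vertex of $S$, the $x_j$ with $j\in U$ are averaged. If $U$ contains $i\in S$, then
\begin{equation}\label{eq:simple}
x_j^+=P_{C_i}\Big(\tfrac1{|U|}\Big(z_i+\sum_{k\in U}x_k\Big)\Big)\text{ for }j\in U,\qquad z_i^+=z_i+\sum_{k\in U}(x_k-x_k^+).
\end{equation}
When other blocks are used, we take for granted that the minimizers exist, and allow any choice among them.

\begin{alg}\label{alg:dyk}
(Distributed Dykstra's algorithm \cite{Pan19,Pan18})

01\quad Choose a state $(\bx^0,\bz^0)$.

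02\quad For rounds $n=1,2,\dots$

03\qquad Set $(\bx^{n,0},\bz^{n,0}):=(\bx^{n-1},\bz^{n-1})$.

04\qquad For $w=1,\dots,\bar w_n$

05\qquad\quad Obtain $(\bx^{n,w},\bz^{n,w})$ from $(\bx^{n,w-1},\bz^{n,w-1})$ by a step on $S_{n,w}$.

06\qquad Set $(\bx^n,\bz^n):=(\bx^{n,\bar w_n},\bz^{n,\bar w_n})$.
\end{alg}

We call the resulting sequence a \emph{run}, and write $F_n:=F(\bx^n,\bz^n)$. The run \emph{converges linearly} if there is an $r<1$ such that
\begin{equation}\label{eq:linear}
F_n\leq rF_{n-1}\quad\text{for all }n\geq1.
\end{equation}
This implies $\|x_i^{n,w}-x^*\|^2\leq2r^{n-1}F_0$ for all $i$, $n$ and $w$. The \emph{classical run} has $\bz^0=0$, $x_i^0=\bar x$ and $S_{n,w}=\{w\}\cup E$ for $w=1,\dots,|V|$. By \eqref{eq:simple}, it is Dykstra's original algorithm, with corrections $z_i/|V|$.

Let $G_n$ be the graph on $V$ formed by the edges used in round $n$. We write $\Delta(\cdot)$ for the maximum degree of a graph and $\lambda_2(\cdot)$ for the second smallest eigenvalue of its Laplacian. Recall that $\lambda_2\leq2\Delta$.

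\begin{assumption}\label{assu:sched}
There are $q\geq1$ and $\lambda\in(0,2]$ such that in every round $n$:
\begin{enumerate}
\item Each vertex belongs to some block.
\item For each vertex $i$, at most $q$ of the blocks contain $i$ or an edge at $i$.
\item The graph $G_n$ is connected, and $\lambda_2(G_n)\geq\lambda\Delta(G_n)$.
\end{enumerate}
\end{assumption}

A suitable $\lambda$ exists whenever all the $G_n$ are connected. In the setting of \cite{Pan18}, $G_n=G$ and $q$ can be taken to be the length of a round.

We now turn to the sets. The next result shows that second order contact is equivalent to calmness of the normal cone mapping.

\begin{prop}\label{prop:contact}
(Second order contact) Let $C$ be closed and convex, $0\in C$, $T=T_C(0)$ and $N=N_C(0)$. Consider the following statements, where $\gamma>0$.
\begin{enumerate}
\item[(a)] $d(h,C)\leq\gamma\|h\|^2$ for all $h\in T$.
\item[(b)] $d(z,N)^2\leq4\gamma\|z\|\delta_C^*(z)$ for all $z\in\R^m$.
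\item[(c)] $d(z,N)\leq4\gamma\|z\|\|x\|$ whenever $z\in N_C(x)$.
\end{enumerate}
Then (a) implies (b), (b) implies (c), and (c) implies (a) with $4\gamma$ in place of $\gamma$.
\end{prop}

\begin{proof}
Assume (a), and let $z\neq0$. For $h\in T$,
\[
\delta_C^*(z)\geq\langle z,P_C(h)\rangle\geq\langle z,h\rangle-\gamma\|z\|\|h\|^2.
\]
Take $h=P_T(z)/(2\gamma\|z\|)$. Since $\langle z,P_T(z)\rangle=\|P_T(z)\|^2=d(z,N)^2$, we get (b).

If $z\in N_C(x)$, then $\delta_C^*(z)=\langle z,x\rangle\leq\langle z-P_N(z),x\rangle\leq d(z,N)\|x\|$. So (b) gives (c).

Assume (c). For $h\in T$, let $x=P_C(h)$ and $z=h-x\in N_C(x)$. Then $\langle z,x\rangle\geq0$ and $\|x\|\leq\|h\|$, so $\|z\|^2\leq\langle z,h\rangle\leq d(z,N)\|h\|\leq4\gamma\|z\|\|h\|^2$.
\end{proof}

Since $d(h,C)\leq\|h\|$ and $d(z,N)\leq\|z\|$, it is enough to check (a) for small $h$, or (c) for small $x$, at the cost of enlarging $\gamma$.

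\begin{rem}\label{rem:examples}
(Examples) Suppose $C$ coincides with $g^{-1}(Q)$ near $0\in C$, where $g$ has a locally Lipschitz derivative and $Q$ has second order contact at $g(0)$. Suppose also that $d(x,C)\leq c\,d(g(x),Q)$ near $0$, as is the case under Robinson's constraint qualification \cite[Theorem 2.87]{BS00}. The chain rule gives $T_C(0)\subset g'(0)^{-1}T_Q(g(0))$. For small $h$ in the latter cone, $d(h,C)\leq c\,d(g(h),Q)=O(\|h\|^2)$. So the two cones are equal, and $C$ has second order contact at $0$.

Taking $Q$ to be an orthant shows that a finite, strictly feasible system of convex $C^{1,1}$ inequalities defines a nearly polyhedral set. Taking $Q$ to be a cone, with $g(0)=0$ and $g'(0)$ onto, shows that the $C^{1,1}$-cone reducible sets of \cite{WP24} have second order contact (compare \cite[Lemma 4.2]{WP24}). The converse fails. The set $\{(a,b,t):t\geq\max(a^2,b^2)\}$ is nearly polyhedral, and its tangent cone at $0$ is a halfspace. A cone reduction would make its boundary a $C^1$ surface near $0$, which it is not.
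\end{rem}

When $M\neq\emptyset$, we say that the multipliers are \emph{linearly regular} with constant $\kappa$ if
\begin{equation}\label{eq:LR}
d(\bz,M)\leq\kappa\,d(\bz,M_2)
\end{equation}
for all $\bz\in M_1$. They are \emph{boundedly linearly regular} if \eqref{eq:LR} holds on each bounded subset of $M_1$, with $\kappa$ depending on the subset. The following facts are standard.

\begin{prop}\label{prop:mult}
(Multipliers) Let $W:=M_1\cap D^\perp$.
\begin{enumerate}
\item If all $T_{C_i}(0)$ are polyhedral and $M\neq\emptyset$, the multipliers are linearly regular.
\item Condition \eqref{eq:CQ} holds if and only if $W$ is orthogonal to $\prod_iC_i$. In that case $W$ is a subspace and $M\neq\emptyset$.
\item Under \eqref{eq:CQ}, condition \eqref{eq:SC} is equivalent to $(\ri M_1)\cap M_2\neq\emptyset$, and it implies bounded linear regularity.
\end{enumerate}
\end{prop}

\begin{proof}
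Part (1) is Hoffman's error bound \cite{Hof52} for the polyhedra $M_1$ and $M_2$.

By \cite[Theorem 11.3]{Roc70}, \eqref{eq:CQ} holds exactly when no hyperplane separates $\prod_iC_i$ and $D$ properly. The separating hyperplanes are the $\mathbf v^\perp$ with $\mathbf v\in W\setminus\{0\}$, which gives the equivalence in (2). Orthogonality gives $W=-W$. Also, \eqref{eq:CQ} implies $\bar x\in N_{\cap_iC_i}(0)=\sum_iN_{C_i}(0)$ \cite[Corollary 23.8.1]{Roc70}, so $M\neq\emptyset$.

The relative interior of this sum is $\sum_i\ri N_{C_i}(0)$, which gives the equivalence in (3). Finally, if the relative interiors of two closed convex sets meet, then on bounded sets the distance to their intersection is at most a multiple of the larger of the two distances \cite{BBL99}.
\end{proof}

\section{Main result}\label{sec:main}

We state the linear convergence theorem, establish three estimates, and then prove its parts in turn. To state converses, we call a finite sequence of simple blocks \emph{contracting} if there are $L>0$ and $\theta<1$ such that its steps, applied to any state with $F\leq L$, multiply $F$ by at most $\theta$. If there is no contracting sequence, then no choice of simple blocks has a linear rate that is uniform on a level set of $F$.

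\begin{thm}\label{thm:main}
(Linear convergence) Suppose that Assumption \ref{assu:sched} holds, and that every $C_i$ has second order contact at $x^*$ with constant $\gamma$.
\begin{enumerate}
\item[(A)] Suppose the blocks are simple, $M\neq\emptyset$, and the multipliers are linearly regular with constant $\kappa$. Then every run satisfies \eqref{eq:linear} with $r=1-\frac{\lambda}{22qK}$, where
\begin{equation}\label{eq:K}
\sqrt K=(1+\kappa)\sqrt{2+4\gamma\|\bz^0\|}+54\gamma q(1+\kappa)^2\sqrt{|V|F_0/\lambda}.
\end{equation}
\item[(B)] Suppose the blocks are simple and every $C_i$ is nearly polyhedral at $x^*$. For any run, the following are equivalent:
\begin{enumerate}
\item[(i)] $M\neq\emptyset$.
\item[(ii)] The run converges linearly.
\item[(iii)] $\sum_{n\geq1}\max_{0\leq w\leq\bar w_n}\|\bx^{n,w}\|<\infty$.
\end{enumerate}
\item[(C)] Suppose \eqref{eq:CQ} holds, and allow arbitrary blocks. If the multipliers are boundedly linearly regular, in particular if \eqref{eq:SC} holds, then for each $L>0$ there is a $K\geq1$ such that every run with $F_0\leq L$ satisfies \eqref{eq:linear} with $r=1-\frac{\lambda}{22qK}$. If they are not boundedly linearly regular, there is no contracting sequence.
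\end{enumerate}
\end{thm}

\begin{rem}
(Comparison with earlier theorems) In \cite[Assumption 2.2]{Pan18}, item (3) says that $M\neq\emptyset$, item (7) gives Proposition \ref{prop:contact}(c), and item (8) is linear regularity. So part (A) dispenses with item (4), the intersection property, and with item (6). Part (C) contains \cite[Theorem 3.1]{Pan18} for arbitrary blocks: item (4) makes $M$ bounded, so that $W=\{0\}$ and \eqref{eq:CQ} holds. By Remark \ref{rem:examples}, part (C) also contains the linear rate of \cite{WP24} for the classical algorithm.

For a case that neither paper covers, take the three unit discs centered at the cube roots of unity. They meet only at $0$, so \eqref{eq:CQ} fails. Their normals at $0$ positively span the plane, so $M$ is nonempty and unbounded for every $\bar x$. Part (B) gives linear convergence for every $\bar x$.
\end{rem}

For a fixed round $n$, let $\ell_i:=\sum_w\|x_i^{n,w}-x_i^{n,w-1}\|$ and $\ell^2:=\sum_i\ell_i^2$. By \eqref{eq:step} and Assumption \ref{assu:sched}(2), the sum defining $\ell_i$ has at most $q$ nonzero terms. The Cauchy--Schwarz inequality and \eqref{eq:decrease} therefore give
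\begin{equation}\label{eq:ell}
\ell^2\leq2q(F_{n-1}-F_n).
\end{equation}

\begin{prop}\label{prop:round}
(One round) Let the $C_i$ be arbitrary, let Assumption \ref{assu:sched} hold, and let $M\neq\emptyset$. If $d(\bz^n,M)^2\leq KF_n$ with $K\geq1$, then $F_n\leq\big(1-\frac{\lambda}{22qK}\big)F_{n-1}$.
\end{prop}

\begin{proof}
Write $(\bx,\bz)=(\bx^n,\bz^n)$, $\ba=P_D(\bx)$ and $\bz^*=P_M(\bz)$. Let $y_i$ be the value of $x_i$ just after the last step of round $n$ whose block contains $i$. Then $z_i\in N_{C_i}(y_i)$ and $\|\by-\bx\|\leq\ell$.

If $(i,j)$ is an edge of $G_n$, the two endpoints held equal values at some time in the round, so $\|x_i-x_j\|\leq\ell_i+\ell_j$. Summing over the edges of $G_n$,
\[
\lambda_2(G_n)\|\bx-\ba\|^2\leq\sum_{(i,j)}\|x_i-x_j\|^2\leq2\Delta(G_n)\ell^2.
\]
Since $\lambda\leq2$, it follows that
\begin{equation}\label{eq:consensus}
\|\bx-\ba\|^2\leq2\ell^2/\lambda\qquad\text{and}\qquad\|\by-\ba\|^2\leq8\ell^2/\lambda.
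\end{equation}
Next, $\sum_i\delta^*_{C_i}(z_i)=\langle\bz,\by\rangle\leq\langle\bz-\bz^*,\by\rangle$, because $\bz^*\in M_1$ and $y_i\in C_i$. Also $\bx+\bz-\bz^*\in D^\perp$, so $\langle\bz-\bz^*,\ba\rangle=-\|\ba\|^2$. Hence
\begin{align*}
F_n&\leq\tfrac12\|\bx\|^2-\|\ba\|^2+\langle\bz-\bz^*,\by-\ba\rangle\\
&\leq\tfrac12\|\bx-\ba\|^2+\sqrt{KF_n}\,\|\by-\ba\|
\leq\tfrac12\|\bx-\ba\|^2+\tfrac12F_n+\tfrac K2\|\by-\ba\|^2.
\end{align*}
Therefore
\[
F_n\overset{\eqref{eq:consensus}}{\leq}\frac{10K}{\lambda}\ell^2\overset{\eqref{eq:ell}}{\leq}\frac{20qK}{\lambda}(F_{n-1}-F_n).
\]
Adding $F_{n-1}-F_n$ and using $1\leq2qK/\lambda$ gives $F_{n-1}\leq\frac{22qK}{\lambda}(F_{n-1}-F_n)$.
\end{proof}

The second estimate is a familiar telescoping argument. Its last part adapts the known fact that uniform contraction forces quadratic growth; see \cite{NNG19} and \cite[Lemma 3.2]{Par26}.

\begin{prop}\label{prop:length}
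(Movement of the multipliers) Let the $C_i$ be arbitrary.
\begin{enumerate}
\item If round $n$ has simple blocks and satisfies Assumption \ref{assu:sched}(2), then $\|\bz^n-\bz^{n-1}\|\leq\sum_i\ell_i$. If also $F_n\leq(1-\epsilon)F_{n-1}$ with $\epsilon>0$, then
\begin{align}
\sqrt{F_{n-1}-F_n}&\leq\tfrac2{\sqrt\epsilon}\big(\sqrt{F_{n-1}}-\sqrt{F_n}\big),\label{eq:sqrt}\\
\|\bz^n-\bz^{n-1}\|&\leq\sqrt{8q|V|/\epsilon}\,\big(\sqrt{F_{n-1}}-\sqrt{F_n}\big).\label{eq:length}
\end{align}
\item If there is a contracting sequence, then there are $L,K>0$ such that $d(\bz,M)^2\leq KF(\bx,\bz)$ for all states with $F\leq L$.
\end{enumerate}
\end{prop}

\begin{proof}
The first bound follows from \eqref{eq:simple}. Inequality \eqref{eq:sqrt} is trivial if $F_{n-1}=0$, and otherwise follows from
\[
\sqrt{\epsilon F_{n-1}}\sqrt{F_{n-1}-F_n}\leq F_{n-1}-F_n\leq2\sqrt{F_{n-1}}\big(\sqrt{F_{n-1}}-\sqrt{F_n}\big).
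\]
Combining $\sum_i\ell_i\leq\sqrt{|V|}\,\ell$ with \eqref{eq:ell} and \eqref{eq:sqrt} gives \eqref{eq:length}.

For (2), start at a state with $F\leq L$ and use the contracting sequence in every round. Then \eqref{eq:length} holds with $\epsilon=1-\theta$ and with $q$ the length of the sequence. So $\bz^n$ converges to a point within $\sqrt{8q|V|F_0/\epsilon}$ of $\bz^0$. Since $F_n\to0$ and $F$ is lower semicontinuous, this point lies in $M$.
\end{proof}

The third estimate derives quadratic growth from calmness and linear regularity, a pattern that we take from \cite{ZS17,DL18,WP24}. What matters here is that the constant grows only linearly in $\|\bz\|$.

\begin{prop}\label{prop:growth}
(Growth) Let every $C_i$ have second order contact at $0$ with constant $\gamma$, and let $M\neq\emptyset$. Let $(\bx,\bz)$ be a state, and suppose \eqref{eq:LR} holds at all points of $M_1$ of norm at most $\|\bz\|$. Then
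\[
d(\bz,M)^2\leq(1+\kappa)^2(2+4\gamma\|\bz\|)F(\bx,\bz).
\]
\end{prop}

\begin{proof}
Let $\mathbf p=P_{M_1}(\bz)$, so that $\|\mathbf p\|\leq\|\bz\|$. Since $\bx+\bz\in M_2$,
\[
d(\bz,M)\leq\|\bz-\mathbf p\|+\kappa\,d(\mathbf p,M_2)\leq(1+\kappa)\big(\|\bz-\mathbf p\|+\|\bx\|\big).
\]
Proposition \ref{prop:contact}(b) gives $\|\bz-\mathbf p\|^2\leq4\gamma\|\bz\|\sum_i\delta_{C_i}^*(z_i)$. By \eqref{eq:F} and the Cauchy--Schwarz inequality, $(\|\bz-\mathbf p\|+\|\bx\|)^2\leq(4\gamma\|\bz\|+2)F(\bx,\bz)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (A).} Without a constraint qualification, the multipliers are not known in advance to stay bounded. We obtain this bound and the rate together. Let $K_n:=(1+\kappa)^2(2+4\gamma\|\bz^n\|)$. Propositions \ref{prop:growth} and \ref{prop:round} give
\begin{equation}\label{eq:varying}
F_n\leq\Big(1-\frac{\lambda}{22qK_n}\Big)F_{n-1}.
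\end{equation}
Consequently
\begin{align*}
K_n-K_{n-1}&\leq4\gamma(1+\kappa)^2\|\bz^n-\bz^{n-1}\|\\
&\overset{\eqref{eq:length}}{\leq}4\gamma(1+\kappa)^2q\sqrt{176|V|K_n/\lambda}\,\big(\sqrt{F_{n-1}}-\sqrt{F_n}\big).
\end{align*}
Divide by $\sqrt{K_n}+\sqrt{K_{n-1}}$ and use $4\sqrt{176}<54$ to get
\[
\sqrt{K_n}-\sqrt{K_{n-1}}\leq54\gamma q(1+\kappa)^2\sqrt{|V|/\lambda}\,\big(\sqrt{F_{n-1}}-\sqrt{F_n}\big).
\]
Summing shows that $K_n\leq K$ for all $n$, with $K$ as in \eqref{eq:K}. Now \eqref{eq:varying} gives the claim.

\textbf{Part (B).} Proposition \ref{prop:mult}(1) and part (A) show that (i) implies (ii). Since $\|\bx^{n,w}\|^2\leq2F_{n-1}$, (ii) implies (iii). The last implication extends an observation of \cite[Lemma 2]{GM89}. We have $\ell_i\leq2q\max_w\|\bx^{n,w}\|$, so (iii) and Proposition \ref{prop:length}(1) show that $\bz^n$ converges. The limit lies in $M_2$ because $\bx^n\to0$. Each $z_i^n$ is normal to $C_i$ at one of the points $x_i^{n,w}$, and these tend to $0$. As $N_{C_i}$ has a closed graph, the limit also lies in $M_1$.

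\textbf{Part (C).} By Proposition \ref{prop:mult}(2), $M\neq\emptyset$ and $W$ is a subspace. Moreover, adding an element of $W$ to $\bz$ takes states to states and changes neither $F$ nor $d(\bz,M)$.

The states with $F\leq L$ and $\bz\in W^\perp$ form a bounded set. Indeed, $\|\bx\|^2\leq2L$ for all of them. If $\|\bz\|\to\infty$ along a sequence of such states, a cluster point $\mathbf v\in W^\perp$ of $\bz/\|\bz\|$ satisfies $\sum_iv_i=0$. By lower semicontinuity it also satisfies $\delta^*_{C_i}(v_i)=0$ for all $i$. Then $\mathbf v$ is a unit vector in $W\cap W^\perp$, which is absurd.

Under bounded linear regularity, Proposition \ref{prop:growth} thus gives a $K\geq1$ with $d(\bz,M)^2\leq KF$ for all states with $F\leq L$. Proposition \ref{prop:round} yields the rate.

Conversely, suppose there is a contracting sequence, and take $L$ and $K$ from Proposition \ref{prop:length}(2). For $\bz\in M_1$, the state $(P_{M_2}(\bz)-\bz,\bz)$ has $F=\frac12d(\bz,M_2)^2$. So \eqref{eq:LR} holds with $\kappa=\sqrt{K/2}$ when $d(\bz,M_2)^2\leq2L$. For the other $\bz$ in a bounded subset of $M_1$, the ratio $d(\bz,M)/d(\bz,M_2)$ is clearly bounded.
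\end{proof}

\section{Necessity of the conditions on the sets}\label{sec:converse}

The examples in \cite{WP24,NF25} show that linear convergence fails for certain sets. We now show that it fails for every set outside our class. Throughout this section $C_1=C$ and $C_i=\R^m$ for $i\geq3$, while $C_2$ and $\bar x$ are to be chosen.

\begin{thm}\label{thm:converse}
(Failure of linear convergence) Let $C$ be closed and convex, with $0\in C$.
\begin{enumerate}
\item Suppose $C$ is not nearly polyhedral at $0$. Then there are a hyperplane $C_2$ and a point $\bar x$ such that $x^*=0$, \eqref{eq:CQ} holds, there is no contracting sequence, and the classical run satisfies $F_n>0$ and
\begin{equation}\label{eq:slow}
\limsup_{n\to\infty}F_{n+k}/F_n=1\quad\text{for every }k\geq1.
\end{equation}
If $T_C(0)$ is not polyhedral, or if $C$ is semialgebraic, then in addition $\limsup_n\|\bx^{n,1}\|^{1/n}=1$.
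\item Suppose $C$ does not have second order contact at $0$. Then there are a line $C_2$ and a point $\bar x$ such that $x^*=0$, both \eqref{eq:CQ} and \eqref{eq:SC} hold, and there is no contracting sequence.
\end{enumerate}
\end{thm}

We need a characterization of polytopes of the kind studied by Klee \cite{Kle59}. We claim no novelty for it, and give a proof for completeness.

\begin{lem}\label{lem:klee}
(Feasible directions) Let $B$ be a nonempty compact convex set. If $\R_+(B-p)$ is closed for all $p\in B$, then $B$ is a polytope.
\end{lem}

\begin{proof}
Otherwise there are extreme points $p_k\to b_0$ with $p_k\neq b_0$. Translate so that $b_0=0$. Along a subsequence we can write
\[
p_k=\sum_{j=1}^lt_{k,j}\nu_j,\qquad t_{k,j}>0,\qquad t_{k,j+1}/t_{k,j}\to0\text{ for }j<l,
\]
with $l\geq1$ and $\nu_1,\dots,\nu_l$ orthonormal. To see this, let $\nu_1$ be a limit of $p_k/\|p_k\|$, subtract the components along $\nu_1$, and repeat until the remainders vanish along a subsequence.

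Let $Y_j=\sspan\{\nu_1,\dots,\nu_j\}$ and $Y_0=\{0\}$. We construct $b_j\in B\cap Y_j$ with $\langle b_j,\nu_j\rangle>0$ for $j=1,\dots,l$. Given $b_0,\dots,b_{j-1}$, their barycenter $c$ is interior to $B\cap Y_{j-1}$ relative to $Y_{j-1}$. The convex cone $\R_+(B-c)$ therefore contains $Y_{j-1}$ as well as $p_k-c$. Hence it contains $t_{k,j}^{-1}\sum_{i\geq j}t_{k,i}\nu_i$, and, being closed, it contains the limit $\nu_j$. Take $b_j=c+s\nu_j\in B$ with $s>0$.

Now write $p_k=\sum_{j=1}^l\mu_{k,j}b_j$. Then $t_{k,j}=\sum_{i\geq j}\mu_{k,i}\langle b_i,\nu_j\rangle$, and backward induction on $j$ gives $\mu_{k,j}/t_{k,j}\to1/\langle b_j,\nu_j\rangle$. For large $k$, the $\mu_{k,j}$ are thus positive with sum less than $1$. So $p_k$ is a proper convex combination of $b_0,\dots,b_l$, contradicting its extremality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
\textbf{Step 1: A base for the normal cone.}
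Let $N=N_C(0)$ and $Y=\sspan C$, and fix $v\in\ri C$. There is a $\rho>0$ such that
\begin{equation}\label{eq:slater}
\delta_C^*(z)\geq\langle z,v\rangle+\rho\|z\|\quad\text{for all }z\in Y.
\end{equation}
In both parts of the theorem $0\notin\ri C$, so $N\cap Y\neq\{0\}$. Let
\[
A:=\{z\in Y:\langle z,v\rangle=-1\}\qquad\text{and}\qquad B:=N\cap A.
\]
By \eqref{eq:slater}, $B$ is nonempty and compact, and $N=\R_+B+Y^\perp$. So $B$ is a polytope exactly when $T_C(0)$ is polyhedral.

\textbf{Step 2: Failure of second order contact, and part (2).}
Suppose $C$ does not have second order contact at $0$. By Proposition \ref{prop:contact}, there are $u_k$ with
\[
d(u_k,N)^2>k\|u_k\|\delta_C^*(u_k).
\]
This inequality survives projecting $u_k$ onto $Y$ and scaling it by a positive number, so we take $u_k\in Y$. It implies $\delta_C^*(u_k)<\|u_k\|/k$. By \eqref{eq:slater}, $\langle u_k,v\rangle\leq-\frac\rho2\|u_k\|$ for large $k$. We may therefore scale so that $u_k\in A$, and then $1/\|v\|\leq\|u_k\|\leq2/\rho$. Thus
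\begin{equation}\label{eq:bad}
u_k\in A\setminus N,\qquad\frac{\delta_C^*(u_k)}{d(u_k,N)^2}\to0,\qquad d(u_k,B)\to0.
\end{equation}
The last limit holds because $\delta_C^*(u_k)\to0$, so that every cluster point of $u_k$ lies in $B$.

For part (2), take $p\in\ri B\subset\ri N$, $C_2=\R v$ and $\bar x=p/|V|$. Then $x^*=0$, and the point $v$ verifies \eqref{eq:CQ}. Also $(p,0,\dots,0)\in(\ri M_1)\cap M_2$, so \eqref{eq:SC} holds. Since $p-u_k\perp v$, the state with $\bx=0$ and $\bz=(u_k,p-u_k,0,\dots,0)$ has $F=\delta_C^*(u_k)\to0$, while $d(\bz,M)\geq d(u_k,N)$. By \eqref{eq:bad} and Proposition \ref{prop:length}(2), there is no contracting sequence.

\textbf{Step 3: A flat direction.}
We turn to part (1). Consider the Moreau envelope
\begin{equation}\label{eq:envelope}
e(u):=\min_z\big\{\delta_C^*(z)+\tfrac12\|u-z\|^2\big\}.
\end{equation}
The minimum is attained at $z=u-P_C(u)$, and $e$ is convex with $\nabla e=P_C$ \cite[Theorem 31.5]{Roc70}. It vanishes exactly on $N$, and
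\begin{equation}\label{eq:ebounds}
\tfrac12\|P_C(u)\|^2\leq e(u)\leq\tfrac12d(u,N)^2.
\end{equation}
We claim that there are $p\in B$ and a unit vector $\nu\in Y\cap v^\perp$ such that $\phi(s):=e(p+s\nu)$ satisfies
\begin{equation}\label{eq:flat}
\phi(s)>0\text{ for all }s>0,\qquad\liminf_{s\downarrow0}\phi(s)/s^2=0.
\end{equation}
Since $p+s\nu\in A$, the first condition just says that $p+s\nu\notin B$ for $s>0$.

\textbf{Case 1: $T_C(0)$ is not polyhedral.}
By Lemma \ref{lem:klee}, there are $p\in B$ and a unit vector $\nu\in T_B(p)\setminus\R_+(B-p)$. Then $p+s\nu\notin B$ for $s>0$, and $d(p+s\nu,B)=o(s)$. By \eqref{eq:ebounds}, $\phi(s)=o(s^2)$.

\textbf{Case 2: $T_C(0)$ is polyhedral.}
Now $B$ is a polytope and second order contact fails, so \eqref{eq:bad} is available. Write $u_k=p_k+\tau_k\nu_k$, where $p_k=P_B(u_k)$ and $\tau_k=d(u_k,B)\geq d(u_k,N)$. Passing to a subsequence, we may assume that $\nu_k\to\nu$ and that all $p_k$ lie in the relative interior of one face $\Psi$ of $B$. Fix $p\in\ri\Psi$. The normal cone of $B$ is constant on $\ri\Psi$, so $\nu\in N_B(p)$. Hence $p+s\nu\notin B$ for $s>0$.

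Since $\Psi$ is bounded and $p\in\ri\Psi$, there is an $\eta\in(0,1)$ with $p-\eta p_k\in(1-\eta)\Psi\subset N$ for all $k$. Sublinearity gives
\[
\delta_C^*(p+\eta\tau_k\nu_k)=\delta_C^*\big(\eta u_k+(p-\eta p_k)\big)\leq\eta\delta_C^*(u_k).
\]
Therefore
\[
\phi(\eta\tau_k)\overset{\eqref{eq:envelope}}{\leq}\eta\delta_C^*(u_k)+\tfrac12\eta^2\tau_k^2\|\nu_k-\nu\|^2\overset{\eqref{eq:bad}}{=}o(\tau_k^2),
\]
which proves \eqref{eq:flat}.

\textbf{Step 4: Reduction to a scalar recursion.}
Let $C_2=\nu^\perp$ and $\bar x=p+\nu$. Then $v\in C_2$, so \eqref{eq:CQ} holds. Also $\bar x\in N+N_{C_2}(0)$, so $x^*=0$. Define
\[
\psi(s):=s-\phi'(s),\qquad s_0:=1,\qquad s_n:=\psi(s_{n-1}).
\]
We check by induction that the classical run has $z_2^n=|V|(1-s_n)\nu$ and $z_i^n=0$ for $i\geq3$. This is true for $n=0$. In round $n$, put $s=s_{n-1}$. By \eqref{eq:simple}, the first step sets every $x_i$ to $y:=P_C(p+s\nu)$ and sets $z_1=|V|(p+s\nu-y)$. The dual value is then $|V|\phi(s)$. The second step projects $y+(1-s)\nu$ onto $C_2$. Since $\langle y,\nu\rangle=\phi'(s)$, it sets $z_2=|V|(1-\psi(s))\nu$. The remaining steps change nothing. This completes the induction, and as $F$ never increases,
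\begin{equation}\label{eq:sandwich}
|V|\phi(s_n)\leq F_n\leq|V|\phi(s_{n-1})\quad\text{for }n\geq1.
\end{equation}

\textbf{Step 5: The run cannot skip the scales at which $\phi$ is flat.}
The derivative $\phi'$ is $1$-Lipschitz, so $\psi$ is nondecreasing. By convexity, $\phi(0)=0$, \eqref{eq:flat} and \eqref{eq:ebounds}, we have $0<\phi'(s)\leq\sqrt{2\phi(s)}$ for $s>0$. By \eqref{eq:flat}, there are $t_j,\epsilon_j\in(0,1)$ tending to $0$ with $\phi(2t_j)=\epsilon_jt_j^2$. Convexity gives $\phi'(t_j)\leq\epsilon_jt_j$, and hence
\begin{equation}\label{eq:noskip}
\psi(s)\geq(1-\epsilon_j)t_j\quad\text{for all }s\geq t_j.
\end{equation}
In particular $0<\psi(s)<s$ for all $s>0$. So $s_n$ is positive and decreases to $0$, and $0<F_n\to0$.

Let $n_j$ be the first index with $s_{n_j}\leq t_j$. Then $n_j\to\infty$, and $s_{n_j}\geq(1-\epsilon_j)t_j$ by \eqref{eq:noskip}. Thus
\begin{equation}\label{eq:visit}
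\phi(s_{n_j})/s_{n_j}^2\leq\epsilon_j/(1-\epsilon_j)^2\to0.
\end{equation}
Suppose \eqref{eq:slow} fails, so that $F_{n+k}\leq rF_n$ for some $k$, some $r<1$ and all large $n$. By \eqref{eq:sandwich}, $\phi(s_{n+k+1})\leq r\phi(s_n)$ for large $n$. Then
\[
s_n=\sum_{j\geq n}\phi'(s_j)\leq\sum_{j\geq n}\sqrt{2\phi(s_j)}\leq\frac{k+1}{1-\sqrt r}\sqrt{2\phi(s_n)}
\]
for large $n$, contradicting \eqref{eq:visit}. This proves \eqref{eq:slow}. If a contracting sequence existed, Propositions \ref{prop:length}(2) and \ref{prop:round} would give $F_n\leq rF_{n-1}$ for some $r<1$ and all large $n$. So there is none.

Finally, $\phi(s)=o(s^2)$ in Case 1. The same holds if $C$ is semialgebraic, since the semialgebraic function $\phi(s)/s^2$ then has a limit as $s\downarrow0$. In either situation $\phi'(s)\leq\phi(2s)/s=o(s)$, so $s_{n+1}/s_n\to1$ and $s_n^{1/n}\to1$. Step 4 gives $\phi'(s_j)\leq\|\bx^{j+1,1}\|$, so $s_n\leq\sum_{j>n}\|\bx^{j,1}\|$. As the $\bx^{n,1}$ are bounded, $\limsup_n\|\bx^{n,1}\|^{1/n}=1$.
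\end{proof}

\begin{cor}\label{cor:class}
(The exact class) For a closed convex set $C$ and a point $x^*\in C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is nearly polyhedral at $x^*$.
\item[(b)] Under Assumption \ref{assu:sched}, every run converges linearly for every problem \eqref{eq:problem} that has solution $x^*$, satisfies \eqref{eq:CQ}, and has $C_1=C$ and all other sets nearly polyhedral at $x^*$.
\item[(c)] For every hyperplane $H$ meeting $\ri C$ and every $\bar x$ with $P_{C\cap H}(\bar x)=x^*$, the classical run on $C$ and $H$ converges linearly.
\end{enumerate}
\end{cor}

\begin{proof}
Proposition \ref{prop:mult}(1),(2) and Theorem \ref{thm:main}(C) show that (a) implies (b). Statement (c) is a special case of (b), and it implies (a) by Theorem \ref{thm:converse}(1).
\end{proof}

Linear convergence here refers to the dual value, as in \eqref{eq:linear} and \cite{Pan18}. For semialgebraic $C$, Theorem \ref{thm:converse}(1) shows that the corollary remains true if it is read as R-linear convergence of the primal iterates $\bx^{n,w}$. We do not claim this version for general $C$.

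\section{Sharpness of the rate}\label{sec:graph}

We close by showing that the order $\lambda/K$ in Proposition \ref{prop:round} is attained on every graph, up to a factor that depends only on the maximum degree. Write $\lambda_2=\lambda_2(G)$ and $\Delta=\Delta(G)$.

\begin{prop}
(Dependence on the graph and the curvature) Let $\gamma\geq1$, $\bar x=(0,1)$, and $C_i=\{(a,b)\in\R^2:b\leq-\gamma a^2\}$ for all $i$. Suppose each round consists of one step on each single vertex and one step on each single edge, in any order. There is a run with $d(\bz^n,M)^2\leq6\gamma F_n$ for all $n$, for which the smallest $r$ satisfying \eqref{eq:linear} obeys
\[
\frac{\lambda_2}{132\Delta(\Delta+1)\gamma}\leq1-r\leq\frac{\lambda_2}{\gamma}.
\]
\end{prop}

\begin{proof}
Here $x^*=0$ and the sets are nearly polyhedral. Write $z_i=(\zeta_i,\mu_i)$. Then $\delta^*_{C_i}(z_i)=\zeta_i^2/(4\gamma\mu_i)$ for $\mu_i>0$, and $M$ is given by $\zeta_i=0$, $\mu_i\geq0$ and $\sum_i\mu_i=|V|$.

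Consider a state with $|\mu_i-1|\leq\frac12$ for all $i$, and let $\bar\mu$ be the mean of the $\mu_i$. The point with components $(0,\mu_i-\bar\mu+1)$ lies in $M$, and $|V|(\bar\mu-1)^2\leq\|\bx\|^2$ because $\bx+\bz\in M_2$. Hence
\begin{equation}\label{eq:localK}
d(\bz,M)^2\leq\sum_i\zeta_i^2+\|\bx\|^2\leq6\gamma F(\bx,\bz).
\end{equation}
Let $\xi$ be a unit eigenvector of the Laplacian for $\lambda_2$, so that $\sum_i\xi_i=0$. Start from $\bx^0=0$ and $z_i^0=(t\xi_i,1)$ with $t>0$. Then $F_0=t^2/(4\gamma)$. Proposition \ref{prop:mult}(1), Theorem \ref{thm:main}(A) and \eqref{eq:length} give $\sup_n\|\bz^n-\bz^0\|=O(t)$ as $t\downarrow0$. So for small $t$, \eqref{eq:localK} holds at the end of every round. Proposition \ref{prop:round}, with $K=6\gamma$, $q=\Delta+1$ and $\lambda=\lambda_2/\Delta$, gives the lower bound on $1-r$.

For the upper bound, let $J$ be the first coordinate of $\sum_i\xi_i(x_i+z_i)$, and let $J_n$ be its value after round $n$. Then $J_0=t$, and $J_n\to0$ by \eqref{eq:localK}. A vertex step leaves $J$ unchanged. A step on the edge $(i,j)$ moves $x_i$ and $x_j$ by opposite vectors, say of length $\beta_{ij}$. It changes $J$ by at most $|\xi_i-\xi_j|\beta_{ij}$, and by \eqref{eq:decrease} it lowers $F$ by at least $\beta_{ij}^2$. Since $\sum_{(i,j)\in E}(\xi_i-\xi_j)^2=\lambda_2$, the Cauchy--Schwarz inequality gives
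\[
t\leq\sum_{n\geq1}|J_n-J_{n-1}|\leq\sqrt{\lambda_2}\sum_{n\geq1}\sqrt{F_{n-1}-F_n}\overset{\eqref{eq:sqrt}}{\leq}2\sqrt{\frac{\lambda_2F_0}{1-r}}=t\sqrt{\frac{\lambda_2}{\gamma(1-r)}}.
\]
Therefore $1-r\leq\lambda_2/\gamma$.
\end{proof}

\begin{thebibliography}{NNG19}

\bibitem[BBL99]{BBL99} H.H. Bauschke, J.M. Borwein and W. Li, \emph{Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization}, Math. Program. 86 (1999), 135--160.

\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the intersection of convex sets in Hilbert spaces}, Lecture Notes in Statistics 37, Springer, 1986, 28--47.

\bibitem[BS00]{BS00} J.F. Bonnans and A. Shapiro, \emph{Perturbation analysis of optimization problems}, Springer, 2000.

\bibitem[DH94]{DH94} F. Deutsch and H. Hundal, \emph{The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case}, Numer. Funct. Anal. Optim. 15 (1994), 537--565.

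\bibitem[DL18]{DL18} D. Drusvyatskiy and A.S. Lewis, \emph{Error bounds, quadratic growth, and linear convergence of proximal methods}, Math. Oper. Res. 43 (2018), 919--948.

\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted least squares regression}, J. Amer. Statist. Assoc. 78 (1983), 837--842.

\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection algorithm via duality}, Metrika 36 (1989), 29--54.

\bibitem[Han88]{Han88} S.-P. Han, \emph{A successive projection method}, Math. Program. 40 (1988), 1--14.

\bibitem[Hof52]{Hof52} A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem[IDP90]{IDP90} A.N. Iusem and A.R. De Pierro, \emph{On the convergence properties of Hildreth's quadratic programming algorithm}, Math. Program. 47 (1990), 37--51.

\bibitem[Kle59]{Kle59} V. Klee, \emph{Some characterizations of convex polyhedra}, Acta Math. 102 (1959), 79--107.

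\bibitem[LT93]{LT93} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res. 46 (1993), 157--178.

\bibitem[NF22]{NF22} I. Necoara and O. Fercoq, \emph{Linear convergence of random dual coordinate descent on nonpolyhedral convex problems}, Math. Oper. Res. 47 (2022).

\bibitem[NF25]{NF25} I. Necoara and O. Fercoq, \emph{Erratum to: Linear convergence of dual coordinate descent on nonpolyhedral convex problems}, Math. Oper. Res. 50 (2025), 1935--1938.

\bibitem[NNG19]{NNG19} I. Necoara, Yu. Nesterov and F. Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program. 175 (2019), 69--107.

\bibitem[Pan17]{Pan17} C.H.J. Pang, \emph{Nonasymptotic and asymptotic linear convergence of an almost cyclic SHQP Dykstra's algorithm for polyhedral problems}, arXiv:1707.03081.

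\bibitem[Pan18]{Pan18} C.H.J. Pang, \emph{Linear convergence of distributed Dykstra's algorithm for sets under an intersection property}, arXiv:1812.03773.

\bibitem[Pan19]{Pan19} C.H.J. Pang, \emph{Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting}, SIAM J. Optim. 29 (2019); arXiv:1804.11223.

\bibitem[Par26]{Par26} J. Park, \emph{A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization}, arXiv:2612.49630.

\bibitem[Roc70]{Roc70} R.T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem[WP24]{WP24} X. Wang and T.K. Pong, \emph{Convergence rate analysis of a Dykstra-type projection algorithm}, SIAM J. Optim. 34 (2024); arXiv:2301.03026.

\bibitem[ZS17]{ZS17} Z. Zhou and A.M.-C. So, \emph{A unified approach to error bounds for structured convex optimization problems}, Math. Program. 165 (2017), 689--728.

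\end{thebibliography}
\end{document}
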